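\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\begin{document}

\begin{center}
{\bf A Short Proof of Consistency and Asymptotic Normality\\
for a Hurst Index Estimator in the Generalized Mixed\\
Fractional Stochastic Heat Equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} We give an elementary, self-contained proof of the theorem of
Prakasa Rao on a moment estimator of a Hurst index in the heat equation driven
by two independent fractional noises. One identity gives the variance of the
solution and the decay of its covariance. One moment generating function gives
both strong consistency and asymptotic normality. We also show that asymptotic
normality at the rate $\sqrt N$ holds exactly when both indices are below $3/4$.

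\head{Keywords:} Stochastic heat equation; Mixed fractional noise; Hurst index;
Gaussian quadratic form.

\head{AMS Subject Classification (2020):} 60G22, 60H15, 62F12.

\section{Introduction}

The heat equation driven by a time-independent fractional noise has a solution
which is Gaussian and stationary in space. Avetisian and Ralchenko (2020)
computed its covariance and proved its ergodicity. Estimators of the Hurst index
were constructed in Avetisian and Ralchenko (2021) for a single fractional noise,
and in Avetisian and Ralchenko (2023) for the sum of a fractional and a white
noise. Prakasa Rao (2025) extended the latter work to the equation
\begin{equation}\label{spde}
\Big(\frac{\partial u}{\partial t}-\frac12\frac{\partial^2u}{\partial x^2}\Big)(t,x)
=\sigma_1\dot W^{H_1}_x+\sigma_2\dot W^{H_2}_x,\quad t>0,\ x\in\R,
\qquad u(0,x)=0.
\end{equation}
Here $\sigma_1,\sigma_2>0$, and $W^{H_1},W^{H_2}$ are independent two-sided
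fractional Brownian motions with indices $H_1,H_2\in(0,1)$. His main result,
Theorem 3.1, is the strong consistency and asymptotic normality of a moment
estimator of $H_1$ when $H_2$ is known. This note gives a simpler proof of it.

The existing proof takes from the work of Avetisian and Ralchenko a triple
integral for the covariance, its value at lag zero, a bound on its decay, and a
monotonicity argument. It then uses the ergodicity of Gaussian processes with
decaying covariance, the ergodic theorem, the multivariate Breuer--Major theorem
of Arcones (1994), and the delta method. We use none of these. Our proof has three steps.
\begin{enumerate}
\item The equation satisfied by the heat kernel carries out one of the
integrations in the covariance. The variance is then an integral of powers, and
the decay is Taylor's formula (Theorem 2.1).
\item The moment generating function of a weighted sum of $\chi^2$ variables,
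evaluated at two scales, gives the strong law and the central limit theorem
(Theorem 2.2).
\item The function to be inverted has the form $I/(I+J)$ with $I'<0<J'$, so its
derivative never vanishes (Section 3).
\end{enumerate}
The estimator is due to the authors named above, and the integration by parts
from which we start follows Avetisian and Ralchenko (2020). The idea behind the second
step, to diagonalize a Gaussian quadratic form and bound its eigenvalues by row
sums, is standard for quadratic variations; see Klein and Gin\'e (1975), B\'egyn
(2007), Viitasaari (2015) and Kubilius (2020). We prove what we need of it.

One point in the statement needs care. Prakasa Rao (2025) derives asymptotic
normality from his Theorem 2.2(ii), which assumes $H_1,H_2<3/4$, but this
assumption is not repeated in his Theorem 3.1. We state it explicitly. Nothing is
lost, since Section 4 shows that the normality assertion is false for every other
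pair $H_1\ne H_2$. That section is not needed for the proof of the theorem.

\section{Preliminaries}

Put $h=\max(H_1,H_2)$ and $W=\sigma_1W^{H_1}+\sigma_2W^{H_2}$. The process $W$ is
centered Gaussian, its paths are continuous and grow at most polynomially, and
\[
E[W_yW_z]=\tfrac12\big(\gamma(y)+\gamma(z)-\gamma(y-z)\big),\qquad
\gamma(y)=\sigma_1^2|y|^{2H_1}+\sigma_2^2|y|^{2H_2}.
\]
Let $G_q(y)=(2\pi q)^{-1/2}e^{-y^2/(2q)}$ be the heat kernel.\footnote{The factor
2 in the exponent is missing in Prakasa Rao (2025). The covariance formulas
there are those of the kernel used here.}
Primes on $G_q$ denote derivatives in $y$. The solution of \eqref{spde} is defined
by the first expression below, in which the inner integral is a pathwise
Riemann--Stieltjes integral. The second expression follows by integration by parts:
\begin{equation}\label{sol}
u(t,x)=\int_0^t\!\!\int_\R G_q(x-y)\,dW_y\,dq
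=\int_0^t\!\!\int_\R G_q'(y)W_{x-y}\,dy\,dq .
\end{equation}
By scaling, $\int|G_q'(y)|(1+y^2)\,dy=O(q^{-1/2})$ for bounded $q$. Hence the last
integral in \eqref{sol} converges absolutely in $L^2$, the field $u$ is centered
Gaussian, and Fubini's theorem applies in the next proof. Throughout,
$Z,Z_1,Z_2,\dots$ are independent standard normal variables, and $C$ denotes
constants that do not depend on $x$, $k$ or $N$.

\head{Theorem 2.1} {\it Fix $t,s>0$.

\noindent{\rm(i)} For all $x,w\in\R$,
\begin{equation}\label{cov}
R_{t,s}(x):=E[u(t,w+x)u(s,w)]
=\int_0^t\big(G_{q+s}*\gamma-G_q*\gamma\big)(x)\,dq .
\end{equation}
{\rm(ii)} The variance of $u(t,x)$ is
\[
\mu(t)=\sigma_1^2c_{H_1}t^{H_1+1}+\sigma_2^2c_{H_2}t^{H_2+1},\qquad
c_H=\frac{2^{H+1}-2}{H+1}\,E|Z|^{2H}>0 .
\]
{\rm(iii)} As $|x|\to\infty$,
\[
R_{t,s}(x)=ts\sum_{j=1}^2\sigma_j^2H_j(2H_j-1)|x|^{2H_j-2}+O(|x|^{2h-3}).
\]
Moreover $|R_{t,s}(x)|\le C(1+|x|)^{2h-2}$ for all $x$.}

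\head{Proof:} (i) Insert the covariance of $W$ in \eqref{sol}. The terms that
depend on only one of the variables $y,z$ drop out, because $\int G_q'=0$. This leaves
\[
R_{t,s}(x)=-\frac12\int_0^t\!\!\int_0^s\!\!\iint_{\R^2}
G_q'(y)G_r'(z)\gamma(x-y+z)\,dy\,dz\,dr\,dq .
\]
Since $G_r'$ is odd, the integral over $\R^2$ equals $-(G_q'*G_r'*\gamma)(x)$. Now
\[
\tfrac12\,G_q'*G_r'=\tfrac12\,G_{q+r}''=\partial_rG_{q+r},
\]
and integration in $r$ gives \eqref{cov}.

(ii) We have $(G_q*\gamma)(x)=E\gamma(x+\sqrt qZ)$, which at $x=0$ equals
$\sum_j\sigma_j^2q^{H_j}E|Z|^{2H_j}$. Substitute this in \eqref{cov} with $s=t$
and integrate.

(iii) For $0<H<1$ we have, uniformly over all real $v$,
\[
|1+v|^{2H}=1+2Hv+H(2H-1)v^2+O(|v|^3).
\]
For $|v|\le1/2$ this is Taylor's formula, and for $|v|>1/2$ every term is
$O(|v|^3)$. Taking $v=\sqrt qZ/x$, we get, uniformly for $0\le q\le t+s$,
\[
E|x+\sqrt qZ|^{2H}=|x|^{2H}+qH(2H-1)|x|^{2H-2}+O(|x|^{2H-3}).
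\]
The first term cancels in \eqref{cov}, and the expansion follows. The last bound
follows because $R_{t,s}$ is bounded by $\sqrt{\mu(t)\mu(s)}$. \eop

Fix a mesh $\delta>0$ and write
\[
V_N(t)=\frac1N\sum_{k=1}^Nu(t,k\delta)^2,\qquad
r_{t,s}=2\sum_{k\in\mathbb Z}R_{t,s}(k\delta)^2 .
\]

\head{Theorem 2.2} {\it Let $t_1,\dots,t_n>0$, let $a_1,\dots,a_n\in\R$, and put
\[
S_N=N\sum_{i=1}^na_i\big(V_N(t_i)-\mu(t_i)\big).
\]
{\rm(i)} $S_N/N\to0$ a.s. In particular, $V_N(t)\to\mu(t)$ a.s.\ for each $t>0$.

\noindent{\rm(ii)} If $h<3/4$, then $\tau^2=\sum_{i,j}a_ia_jr_{t_i,t_j}$ is finite
and $S_N/\sqrt N\to\mathcal N(0,\tau^2)$ in distribution.}

\head{Proof:} Let $\beta=\max(2h-1,\frac14)$. Then $0<\beta<1$, and $\beta<1/2$ if
$h<3/4$. Let $\Sigma$ be the covariance matrix of the vector
$X=(u(t_i,k\delta))_{i\le n,\,k\le N}$, and let $A$ be the diagonal matrix with
entry $a_i$ at the index $(i,k)$. Then $S_N=X^TAX-E[X^TAX]$. Since $X$ has the law
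of $\Sigma^{1/2}(Z_1,\dots,Z_{nN})^T$, an orthogonal change of coordinates gives
\begin{equation}\label{diag}
S_N\stackrel{d}{=}\sum_{l=1}^{nN}\lambda_l(Z_l^2-1),
\end{equation}
where the $\lambda_l$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. The
operator norm of a symmetric matrix is at most its largest absolute row sum.
So Theorem 2.1(iii) gives
\[
\max_l|\lambda_l|\le\|A\|\,\|\Sigma\|\le C\sum_{k=1}^Nk^{\beta-1}\le CN^\beta .
\]
The variance of $S_N$ is $s_N^2=2\sum_l\lambda_l^2=2\,{\rm tr}(A\Sigma A\Sigma)$,
that is,
\begin{equation}\label{var}
s_N^2=2\sum_{|k|<N}(N-|k|)\,b_k,\qquad
b_k=\sum_{i,j}a_ia_jR_{t_i,t_j}(k\delta)^2 .
\end{equation}
Here $|b_k|\le C(1+|k|)^{2\beta-2}\le C(1+|k|)^{\beta-1}$, so that
$s_N^2\le CN^{1+\beta}$.

For $|y|\le1/4$ we have
$\log Ee^{y(Z^2-1)}=-y-\frac12\log(1-2y)=y^2(1+O(|y|))$. Summing this over
$y=\theta_N\lambda_l$, we obtain
\begin{equation}\label{mgf}
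\log Ee^{\theta_NS_N}=\tfrac12\theta_N^2s_N^2\,(1+o(1))
\qquad\text{whenever }\theta_NN^\beta\to0 .
\end{equation}

(i) Take $\theta_N=\pm N^{-(1+\beta)/2}$. The right side of \eqref{mgf} is bounded.
For $\varepsilon>0$ and large $N$, Markov's inequality therefore gives
\[
P(|S_N|>\varepsilon N)\le C\exp\big(-\varepsilon N^{(1-\beta)/2}\big).
\]
This is summable, and the Borel--Cantelli lemma applies.

(ii) Now $\beta<1/2$, so $\sum_k|b_k|<\infty$, and likewise each $r_{t_i,t_j}$ is
finite. By \eqref{var} and dominated convergence,
$s_N^2/N\to2\sum_kb_k=\tau^2$. Take $\theta_N=z/\sqrt N$ in \eqref{mgf}. Then
$Ee^{zS_N/\sqrt N}\to e^{z^2\tau^2/2}$ for every real $z$, which implies the
stated convergence in distribution. \eop

\section{Estimation of $H_1$ when $H_2$ is known}

Suppose that $u(t_i,k\delta)$, $1\le k\le N$, is observed at three times
$0<t_1<t_2<t_3$. For real $H\neq H_2$, let
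\[
f(H)=\frac{t_2^{H-H_2}-t_1^{H-H_2}}{t_3^{H-H_2}-t_1^{H-H_2}},
\qquad\text{and let}\qquad f(H_2)=\frac{\log(t_2/t_1)}{\log(t_3/t_1)} .
\]
Evaluating the integrals
\[
I(H)=\int_{\log(t_1/t_2)}^0e^{(H-H_2)y}\,dy,\qquad
J(H)=\int_0^{\log(t_3/t_2)}e^{(H-H_2)y}\,dy
\]
shows that $f=I/(I+J)$ on all of $\R$. Both integrals are positive and smooth.
Also $I'<0<J'$, since $y<0$ in the first and $y>0$ in the second. Hence
\begin{equation}\label{mono}
f'=\frac{I'J-IJ'}{(I+J)^2}<0,
\end{equation}
and $f$ has a continuous inverse on the open interval $f(\R)$.\footnote{In Prakasa
Rao (2025) the function $f$ is called increasing. The direction does not affect
the estimator.} The estimator is
\[
\hat H_{1N}=f^{-1}\Big(\frac{D_{2N}}{D_{3N}}\Big),\qquad
D_{jN}=t_j^{-H_2-1}V_N(t_j)-t_1^{-H_2-1}V_N(t_1).
\]
It is given an arbitrary fixed value when the ratio is undefined or lies outside
$f(\R)$. By Theorem 2.1(ii),
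\[
d_j:=ED_{jN}=\sigma_1^2c_{H_1}\big(t_j^{H_1-H_2}-t_1^{H_1-H_2}\big),\qquad j=2,3.
\]
From now on we take $n=3$ and
\[
a_1=(f(H_1)-1)\,t_1^{-H_2-1},\qquad a_2=t_2^{-H_2-1},\qquad
a_3=-f(H_1)\,t_3^{-H_2-1},
\]
so that $\sum_ia_iV_N(t_i)=D_{2N}-f(H_1)D_{3N}$.

\head{Theorem 3.1} {\it Let $H_1,H_2\in(0,1)$ be distinct. Then
$\hat H_{1N}\to H_1$ a.s.\ as $N\to\infty$. If $H_1,H_2<3/4$, then
\[
\sqrt N(\hat H_{1N}-H_1)\to\mathcal N(0,\zeta^2)\ \text{ in distribution},\qquad
\zeta^2=\frac{\sum_{i,j=1}^3a_ia_jr_{t_i,t_j}}{\big(d_3f'(H_1)\big)^2}.
\]}

\head{Proof:} Since $H_1\neq H_2$, we have $d_3\ne0$ and $d_2/d_3=f(H_1)$. By
Theorem 2.2(i), $D_{jN}\to d_j$ a.s. Thus, almost surely, $D_{2N}/D_{3N}$ lies in
$f(\R)$ for all large $N$, and $\hat H_{1N}\to H_1$.

Write $f(\hat H_{1N})-f(H_1)=\kappa_N(\hat H_{1N}-H_1)$, with $\kappa_N=f'(H_1)$
if $\hat H_{1N}=H_1$. The variable $D_{2N}-f(H_1)D_{3N}$ has mean zero, so it
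equals $S_N/N$. Hence, almost surely for all large $N$,
\begin{equation}\label{lin}
\kappa_ND_{3N}\,\sqrt N(\hat H_{1N}-H_1)=S_N/\sqrt N .
\end{equation}
The factor $\kappa_ND_{3N}$ tends a.s.\ to $f'(H_1)d_3$, which is nonzero by
\eqref{mono}. Theorem 2.2(ii) and Slutsky's lemma finish the proof. \eop

Besides $t_1,t_2,t_3$ and $H_2$, the formula for $\zeta^2$ involves $H_1$, $\delta$
and $\sigma_2/\sigma_1$.

\section{Sharpness of the condition $H_1,H_2<3/4$ and of the rate}

The threshold $3/4$ is familiar for sums of squares of long-range dependent
Gaussian variables (cf.\ Taqqu (1975)). It remains to check that the linear
combination in the estimator does not cancel the long-range part. We also check
that the limit law in Theorem 3.1 is nondegenerate.

\head{Theorem 4.1} {\it Let $H_1,H_2\in(0,1)$ be distinct.

\noindent{\rm(i)} If $h\ge3/4$, then $\sqrt N(\hat H_{1N}-H_1)$ is not tight, and so
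has no limit in distribution.

\noindent{\rm(ii)} If $h<3/4$, then $\zeta^2>0$.}

\head{Proof:} (i) By \eqref{mono},
\[
\sum_ia_it_i^2=\big(t_3^{1-H_2}-t_1^{1-H_2}\big)\big(f(1)-f(H_1)\big)\ne0 .
\]
Let $\sigma$ be the coefficient of the noise with index $h$. Theorem 2.1(iii) gives
\[
b_k\sim\Big(\sigma^2h(2h-1)\sum_ia_it_i^2\Big)^2|k\delta|^{4h-4}
\qquad\text{as }|k|\to\infty .
\]
Since $4h-4\ge-1$, \eqref{var} shows that $s_N^2/N\to\infty$. By \eqref{diag},
$ES_N^4=3s_N^4+48\sum_l\lambda_l^4\le15s_N^4$. The Paley--Zygmund inequality then
gives $P(S_N^2\ge s_N^2/2)\ge1/60$ for large $N$. So $S_N/\sqrt N$ is not tight.
The claim follows from \eqref{lin}, which was derived without any restriction on $h$.

(ii) It suffices to show that $v^T\Sigma v\ge c|v|^2$ for all real $v=(v_{jk})$,
with $c>0$ independent of $N$. Indeed, in the Frobenius norm we then have
$s_N^2=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2\ge2c^2N\sum_ja_j^2$, and $a_2\ne0$.

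By scaling, $\int_0^\infty(1-\cos x\xi)\xi^{-1-2H}d\xi$ is a positive multiple of
$|x|^{2H}$. Thus $\gamma(x)=\int_0^\infty(1-\cos x\xi)m(\xi)\,d\xi$ with $m$
continuous and positive. Put $\phi_t(\xi)=1-e^{-t\xi^2/2}$. Then \eqref{cov} becomes
$R_{t,s}(x)=2\int_0^\infty\cos(x\xi)\phi_t(\xi)\phi_s(\xi)\xi^{-2}m(\xi)\,d\xi$, so
\[
v^T\Sigma v=2\int_0^\infty\Big|\sum_{j=1}^3\phi_{t_j}(\xi)P_j(\xi)\Big|^2
\frac{m(\xi)}{\xi^2}\,d\xi,\qquad
P_j(\xi)=\sum_{k=1}^Nv_{jk}e^{{\rm i}k\delta\xi}.
\]
Each $P_j$ has period $p=2\pi/\delta$. For $\xi\in[0,p]$ the matrix
$(\phi_{t_j}(\xi+lp))_{l,j=1}^3$ is invertible. Otherwise a nontrivial combination
of $1,e^{-t_1y},e^{-t_2y},e^{-t_3y}$ would vanish at the four points $y=0$ and
$y=(\xi+lp)^2/2$, whereas by Rolle's theorem it has at most three real zeros. By
compactness, the contribution of $[p,4p]$ to $v^T\Sigma v$ is therefore at least
$c'\int_0^p\sum_j|P_j(\xi)|^2d\xi=c'p|v|^2$, with $c'>0$ independent of $N$. \eop

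\head{References:}
\begin{description}
\item Arcones, M. (1994) Limit theorems for nonlinear functionals of a stationary
Gaussian sequence of vectors, {\it Ann. Probab.}, {\bf 22}, 2242--2274.
\item Avetisian, D. and Ralchenko, K. (2020) Ergodic properties of the solution to
a fractional stochastic heat equation, with an application to diffusion parameter
estimation, {\it Mod. Stoch. Theory Appl.}, {\bf 7}, 339--356.
\item Avetisian, D. and Ralchenko, K. (2021) Estimation of the Hurst and diffusion
parameters in fractional stochastic heat equation, {\it Theory Probab. Math.
Statist.}, {\bf 104}, 61--76.
\item Avetisian, D. and Ralchenko, K. (2023) Parameter estimation in mixed
fractional stochastic heat equation, {\it Mod. Stoch. Theory Appl.}, {\bf 10},
175--195.
\item B\'egyn, A. (2007) Asymptotic expansion and central limit theorem for
quadratic variations of Gaussian processes, {\it Bernoulli}, {\bf 13}, 712--753.
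\item Klein, R. and Gin\'e, E. (1975) On quadratic variation of processes with
Gaussian increments, {\it Ann. Probab.}, {\bf 3}, 716--721.
\item Kubilius, K. (2020) CLT for quadratic variation of Gaussian processes and
its application to the estimation of the Orey index, arXiv:2002.01204.
\item Prakasa Rao, B.L.S. (2025) Parameter estimation for generalized mixed
fractional stochastic heat equation, arXiv:2503.12863.
\item Taqqu, M.S. (1975) Weak convergence to fractional Brownian motion and to the
Rosenblatt process, {\it Z. Wahrsch. Verw. Gebiete}, {\bf 31}, 287--302.
\item Viitasaari, L. (2015) Sufficient and necessary conditions for limit theorems
for quadratic variations of Gaussian sequences, arXiv:1502.01370.
\end{description}
\end{document}
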